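# The Limits of Spectral Initialization in Deep Matrix Factorization: A Speed Limit and a Factorial Speedup

Claude

*Autonomous unpublished manuscript*

## Abstract

Kwon et al. compress a deep linear network by narrowing it and initializing it on the singular vectors of the target. Under an incremental learning assumption, they show that it is never behind a wide, orthogonally initialized network. We ask how much faster any initialization of the same norm can be. We study gradient flow at depth $L$ on fully observed targets whose singular values are separated by factors of at least two, in the limit where all but the weakest tend to infinity. Among balanced initializations, the spectral one is asymptotically optimal. Among all initializations, it is far from optimal: for $L\ge25$ and small initialization scale, the largest possible speedup lies between $\lfloor (L-21)/2\rfloor!/(101L)$ and $\sqrt{L!}$. It is therefore $\exp(\frac12L\log L-O(L))$. In our example, which is finely tuned and has large rank, learning the strong components rearranges the unused weights into an amplifier for the weakest one.

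## 1 Introduction

Deep factorizations with small initial weights recover low-rank matrices well, but they spend most of their training time on plateaus. Kwon, Zhang, Song, Balzano and Qu [1] shorten these plateaus with a compressed network whose outer layers start on the singular vectors of the target. Their Theorem 2 compares it with one competitor, the wide network with orthogonal initialization.

It is natural to expect that no competitor of the same scale $\epsilon$ can do better. Spectral initialization gives every component its own path, perfectly aligned and with the largest permitted weight in every layer. This reasoning assumes, however, that a component cannot profit from those learned before it. We show that it can.

> *For targets with widely separated singular values, spectral initialization is asymptotically the fastest balanced initialization. Without balance, the best speedup over such targets is factorial in the depth.*

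Our contributions, all in this regime, are the following.

- **A Speed Limit for Every Initialization.** We bound the training time from below for all widths and all initializations of scale $\epsilon$, including those that depend on the target. Incremental learning is not assumed. For balanced initializations, the compressed network attains the bound.
- **A Factorial Speedup.** For $L\ge 25$, we construct targets and unbalanced initializations that attain the general bound up to a factor $2^{L/2}L^{O(1)}$.

**Notation and Organization.** We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean or Frobenius norm, and $W_{j:i}=W_j\cdots W_i$. *Node* $l$ is the output space of layer $l$. Section 2 sets up the problem, Section 3 states the results, and Section 4 discusses related work. The proofs are in the appendix.

## 2 Comparing Initializations of Equal Scale

### 2.1 Problem Setup

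Let $M\in\mathbb R^{d\times d}$ have rank $r\ge2$ and nonzero singular values $s_1\ge\dots\ge s_r=s$. We call $M$ *separated* if $s_i\ge2s_{i+1}$ for all $i<r$. A network $\Theta=(W_1,\dots,W_L)$, with $L\ge3$ and arbitrary hidden widths, follows the gradient flow of $\ell=\frac12|W-M|^2$, where $W=W_{L:1}$:

$$\dot W_l=W_{L:l+1}^\top G\,W_{l-1:1}^\top,\qquad G=M-W .$$

Its *training time* is
$$T=\inf\{t:\|W(t)-M\|\le s/2\}.$$

An initialization is *admissible* if $\|W_l(0)\|\le\epsilon$ for all $l$. Replacing $(W_l,M,t)$ by $(W_l/\epsilon,\,M/\epsilon^L,\,\epsilon^{2L-2}t)$ preserves the flow and all ratios of times. **We therefore set $\epsilon=1$, so that small initialization means large $s$.**

The matrices $D_l=W_{l+1}^\top W_{l+1}-W_lW_l^\top$ are conserved [2, 3]. We call $\max_l\|D_l\|$ the *imbalance*. It is at most $1$ for an admissible initialization, and *balanced* means that it is $0$.

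### 2.2 Training Time of the Compressed Network

For $\beta\in[0,1]$ and $s>2\Phi_\beta(1)$, define

$$\Phi_\beta(a)=\prod_{j=0}^{L-1}(a+j\beta)^{1/2},\qquad T_\beta=\int_1^{\Phi_\beta^{-1}(s/2)}\frac{da}{2\Phi_\beta(a)\,(s-\Phi_\beta(a))}.$$

The compressed network of [1] starts with the singular vectors of $M$ in its outer layers and identities in between. With a common learning rate its components decouple [1, 4]. The squared weight $a$ of component $i$ obeys $\dot a=2a^{L/2}(s_i-a^{L/2})$ with $a(0)=1$. Its training time is thus exactly $T_0$ once $s_{r-1}$ is large.

## 3 Theoretical Results

### 3.1 The Limits of Any Initialization

**Theorem 1.** *Fix $L\ge3$, $d$, $\beta\in[0,1]$ and $s>2\Phi_\beta(1)$. As $s_{r-1}\to\infty$,*
$$T\ge T_\beta-o(1),$$
*uniformly over separated targets with $s_r=s$, over hidden widths, and over admissible initializations of imbalance at most $\beta$.*

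**Remarks.** The case $\beta=0$ says that spectral initialization is asymptotically optimal among balanced initializations. The matrix recovery experiments in the main text of [1] use $L=3$. There $\Phi_1(a)\le(a+1)^{3/2}$ gives $\lim_{s\to\infty}T_0/T_1\le\sqrt2$, so imbalance can gain little at that depth.

### 3.2 The Benefits of Imbalance

**Theorem 2.** *Let $L\ge25$, $N=\lfloor(L-21)/2\rfloor$ and $s>0$. There are $r$, $d$ and an admissible initialization with $d\times d$ layers such that*
$$T\le\frac{101}{s\,N!}$$
*for some separated rank-$r$ targets with $s_r=s$ and arbitrarily large $s_{r-1}$.*

To combine the theorems, define the optimal speedup
$$\mathcal S_L(s)=\sup_d\ \lim_{S\to\infty}\ \sup\ T_0/T .$$
The inner supremum is over admissible initializations and separated $d\times d$ targets with $s_r=s$ and $s_{r-1}\ge S$.

**Corollary 1.** *If $L\ge25$ and $s\ge2\sqrt{(L+1)!}$, then*
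$$\frac{N!}{101L}\le\mathcal S_L(s)\le\sqrt{L!}.$$
*In particular, $\log\mathcal S_L(s)=\frac12L\log L-O(L)$. If only balanced initializations are allowed, the optimal speedup is $1$.*

**Remarks.** The lower bound exceeds $1$ for $L\ge35$. At these depths, the comparison in [1, Theorem 2] cannot be extended to all initializations of the same norm.

The factorial comes from the conservation laws. They allow squared singular values to change by $1$ from one layer to the next, so they permit a path with squared weights close to $1,2,\dots,N,N,\dots,2,1$. Such a path has gain about $N!$, but it is not admissible. An admissible network can carry the same imbalances in mutually orthogonal directions. We use the strong components to rotate these directions into alignment before the weakest component starts to move.

## 4 Conclusion

For widely separated spectra, we determined the best improvement on spectral initialization up to a factor exponential in the depth. Our example marks a limit of the theory and is not a practical method. We leave open whether a speed limit holds without separation, and what speedup is possible at bounded rank. We close with related work.

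**Compression and Training Times.** Yaras et al. [5] compress a wide network while reproducing its trajectory. Training times are known for decoupled or identity initializations [4, 6], and Rawal and DeWeese [7] determine the order of the first escape time. They also show that a single small layer causes only a bounded delay, an effect used at the end of our construction. We know of no earlier result that optimizes the time of the last component over all initializations of a given norm.

**Imbalance and Incremental Learning.** Imbalance is known to yield lower bounds on convergence rates [8, 9]. Here the norm of every layer is capped, and the gain comes from interaction between components. Our deflation lemma is in the spirit of greedy and saddle-to-saddle dynamics [10, 11].

**Conservation Laws and Control.** Marcotte, Gribonval and Peyré [12] use Lie brackets of gradient fields to count conservation laws; see also [13] for deep linear networks. Lemma 4 is a bracket computation of this kind. Steering by commutator loops is the classical idea of Chow and Rashevskii. Our task is to make one gradient flow, with a fixed target and bounded initial weights, execute the loops.

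---

# Appendix A: Proofs

## A.1 Deferred Proofs for the Speed Limit

Write $g=|\nabla\ell|$ and $\Phi=\Phi_\beta$. The first lemma adapts the standard log-convexity argument for hyponormal operators.

**Lemma 1.** *Suppose the imbalance is at most $\beta\le1$.*

*(a) Let $P$ be an orthogonal projector with $\|PW_L\|^2\le a$. If $PWx\ne0$, then $|Wx|\le\Phi\big(a|Wx|^2/|PWx|^2\big)|x|$.*

*(b) Every singular triple $(\sigma,u,v)$ of $W$ satisfies $\sigma\max(|Gv|,|G^\top u|)\le g(\sigma^{2/L}+L)^{1/2}$.*

*Proof.* For $Wx\neq0$, put $q_l=W_{l:1}x$ and $\rho_l=|q_l|^2/|q_{l-1}|^2$. Cauchy–Schwarz gives $|W_l^\top q_l||q_{l-1}|\ge|q_l|^2$. Hence
$$|q_{l+1}|^2\ge|W_l^\top q_l|^2-\beta|q_l|^2\ge(\rho_l-\beta)|q_l|^2,$$
that is, $\rho_l\le\rho_{l+1}+\beta$. Thus $|Wx|\le\Phi(\rho_L)|x|$, and (a) follows from $|PWx|^2\le a|q_{L-1}|^2$.

For (b), assume $\sigma>0$ and take $x=v$. Then $|W_1v|^2=\rho_1\le\min_l\rho_l+L\le\sigma^{2/L}+L$. Now use $\dot W_1^\top W_1v=\sigma G^\top u$. The bound on $Gv$ follows by transposing the network. ∎

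**Lemma 2.** *Let $M$ be separated, let the imbalance be at most $1$, and put $\nu=2L/(2L-1)$. For $\Gamma\ge1$, the total time during which $g\ge\Gamma$ is at most $C\Gamma^{\nu-2}$, where $C$ depends only on $L$ and $d$.*

*Proof.* We have $2\ell=|M|^2-\sum h$, where each singular triple of $W$ contributes $h=2\sigma\mu-\sigma^2$ with $\mu=u^\top Mv$. We claim that for $g\ge1$, each $h$ is within $Cg^\nu$ of $\{0,s_1^2,\dots,s_r^2\}$.

If $\sigma^{2-1/L}\le10\sqrt{L+1}\,g$, then Lemma 1(b) gives $|h|\le\sigma^2+2\sigma|\mu-\sigma|\le Cg^\nu$.

Otherwise $\sigma\ge1$, and $\varrho=\sqrt{L+1}\,g\,\sigma^{1/L-1}$ satisfies $\varrho\le\sigma/10$ and $\varrho^2\le Cg^\nu$. Let $\mathcal M=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$ and $w=(u,v)/\sqrt2$. Lemma 1(b) gives $|(\mathcal M-\sigma)w|\le\varrho$, so $|(\mathcal M-s_j)w|\le2\varrho$ for some $s_j$ within $\varrho$ of $\sigma$. All other eigenvalues of $\mathcal M$ are at least $s_j/2$ away from $s_j$. Expanding $w$ in eigenvectors gives $|\mu-s_j|\le8\varrho^2/s_j$. Therefore $h=\mu^2-(\mu-\sigma)^2=s_j^2+O(\varrho^2)$, which proves the claim.

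While $g\in[\Gamma,2\Gamma]$, the loss thus lies in a fixed union of at most $(d+1)^d$ intervals of length $C\Gamma^\nu$, and it decreases at rate at least $\Gamma^2$. Since the loss is monotone, this lasts for time at most $C\Gamma^{\nu-2}$. Summing over dyadic ranges finishes the proof. ∎

**Proof of Theorem 1.** Let $S=s_{r-1}$. Let $P$ project onto the complement of the top $r-1$ left singular vectors of $M$, and let $v_r$ be its $r$-th right singular vector. Put $a(t)=\max(1,\|PW_L(t)\|^2)$, so that $a(0)=1$.

Apply Lemma 1(a) on $\{x:Wx=PWx\}$, which has codimension at most $r-1$. This gives $\sigma_r(W)\le\Phi(a)$. Since $\sigma_r(W(T))\ge s/2$, the function $a$ reaches $\Phi^{-1}(s/2)$ by time $T$. We consider only times before it first does so.

At almost every time, either $\dot a=0$, or a maximizing unit vector $\xi$ in the range of $P$ gives
$$\dot a=2\xi^\top GW^\top\xi\le2sy-2|W^\top\xi|^2,\qquad y=|\xi^\top Wv_r|\le|W^\top\xi|.\tag{1}$$
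In particular, $\dot a\le s^2/2$.

Suppose that $g\le\sqrt S$. By Lemma 1(b), every triple with $\sigma\ge1$ satisfies $|M^\top u-\sigma v|\le C\sqrt S$. There are two cases.

- If $\sigma\le S^{3/4}$, then $S|(I-P)u|\le|M^\top u|\le CS^{3/4}$. Hence $|Pu|=1-o(1)$, and Lemma 1(a) gives $\sigma\le\Phi(a)+o(1)$.
- If $\sigma>S^{3/4}$, then $\sigma|v_r^\top v|\le s+C\sqrt S$, so $v_r^\top v=o(1)$.

Singular values below $1$ are also at most $\Phi(a)$. It follows that $y\le\Phi(a)+o(1)(1+|W^\top\xi|)$. The right side of (1) is negative unless $|W^\top\xi|\le s$, so
$$\dot a\le2\Phi(a)(s-\Phi(a))+o(1).$$
By Lemma 2, the times with $g>\sqrt S$ have total length $o(1)$. Dividing by $2\Phi(s-\Phi)\ge s$ and integrating gives $T_\beta\le(1+o(1))T+o(1)$. ∎

**Proof of Corollary 1.** For the stated $s$, direct integration gives $1/(sL)\le T_0\le2/(s(L-2))$. Integrating only over $[1,2]$ gives $T_1\ge1/(2s\sqrt{(L+1)!})$. Apply Theorems 1 and 2, and note that $4\sqrt{L+1}\le L-2$. In the balanced case, the compressed network itself attains $T_0$. ∎

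## A.2 Deferred Proofs for the Factorial Speedup

**Roadmap of Proof.** Let $f$ be the $(1,1)$ entry of $W$, and call $d\Theta/du=\nabla f$ the *ascent flow*. We say that $\Theta$ *deflates* to $Z=(Z_1,\dots,Z_L)$ if, along this flow and in suitable moving orthonormal bases of the hidden nodes,
$$W_l=\begin{pmatrix}x_l&b_l^\top\\c_l&Z_l(u)\end{pmatrix},\qquad x_l\to+\infty,\quad b_l,c_l\text{ bounded},\quad Z_l(u)\to Z_l.\tag{2}$$
Lemma 5 in Appendix A.3 shows that, as $S\to\infty$, the loss of $\Theta$ trained on $\operatorname{diag}(S,M')$ converges to the loss of $Z$ trained on $M'$.

We will build an admissible network that deflates, many times in succession, to a network with one input, one output and gain of order $N!$. Step 1 describes a single deflation. Step 2 combines deflations into a controlled move. Steps 3 and 4 use these moves to steer the middle layers. Steps 5 and 6 assemble the network and bound its training time.

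**Notation.** A *body* is a list of inner layers $(Z_2,\dots,Z_{L-1})$. Put $n=2N+1$ and $m=N+n$, and let $\eta>0$ be small. A body is *regular* if it consists, in order, of:

- nine layers equal to $\operatorname{diag}(\kappa,A)^{1/2}$ on $\mathbb R\oplus\mathbb R^m$;
- a *core* $[w,\,C_1],C_2,\dots,C_n$ of layers of norm at most $L$, with $w\in\mathbb R^m$ and $C_l\in\mathbb R^{m\times m}$;
- the remaining nine or ten layers, equal to $B^{1/2}$ on $\mathbb R^m$.

Here $\frac12\le\kappa\le2$ and $\frac\eta2I\preceq A,B\preceq2\eta I$. The *state* of the body is $(C_1,\dots,C_n,w,\kappa,A,B)$. Outside the core, the $\mathbb R^m$ coordinates are called *thin* and the $\mathbb R$ coordinate is called *thick*.

At a node $l$ lying $j\ge0$ layers away from the core, let $\Lambda_l$ multiply the thin coordinates by $\eta^{j/2}$ and fix the others. The *weighted size* of a vector $v$ at this node is $|\Lambda_lv|$. That of a change $\Delta_l$ in layer $l$ is $\|\Lambda_l\Delta_l\Lambda_{l-1}\|$. For a regular body:

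> **(W)** Every $Z_l$ and $Z_l^\top$ acts on weighted vectors with norm $O(1)$. If it points away from the core, the thin part of its output carries an additional factor $O(\eta)$.

Constants in weighted estimates depend only on $L$. The amplitude $\delta$ below is sent to zero with $\eta$ fixed.

**Step 1: Gates.** Consider a scalar path with end weights $z$ and inner weights $y=(z^2+1/256)^{1/2}$. Its ascent flow is $dz/du=zy^{L-2}$. We fix the solution with $z(0)=3/64$ and $y(0)=5/64$. It satisfies $z(u)\le e^{cu}$ for $u\le0$, with $c=c(L)>0$.

A *gate* has a delay $\tau\ge0$ and an input $\delta\xi$, where $\xi=(q,p)$ is a pair of vectors at nodes $1$ and $L-1$. It adds one unit to every hidden node and uses the inner layers $\operatorname{diag}(y(-\tau),Z_l)$. The first column of $W_1$ is $(z(-\tau),\delta q)$, and the first row of $W_L$ is $(z(-\tau),\delta p^\top)$.

Any other columns of $W_1$ and rows of $W_L$ are constant under the ascent flow. Deflation projects them onto the surviving subspaces. The *echo* of the gate is the pair of projections of $-\frac14$ times the new unit vectors at nodes $1$ and $L-1$.

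**Lemma 3.** *For small $\delta$, a gate deflates. The new body is $Z+\delta^2\Delta+o(\delta^2)$, and the echo is $\delta E\xi+o(\delta)$ with $E$ linear. For fixed $\tau$, these expansions are locally uniform in $(Z,\xi)$ and have continuous coefficients. Balanced nodes inside the body remain exactly balanced. If $Z$ is regular, the following weighted estimates hold.*

*(a) If $\tau=0$, then $\Delta=O(|\xi|^2)$ and $E=O(1)$. The thin-to-thin block of $E$ is $E_0=2I+O(\eta)$.*

*(b) Let $\tau=\eta^{-3}$ and $|\xi|=O(1)$. Put $\bar\varphi_l=Z_{l:2}q$ and $\bar\psi_l=Z_{L-1:l+1}^\top p$. If $\bar\psi_1$ has no thick component, then $\Delta_l=\tau\bar\psi_l\bar\varphi_{l-1}^\top+O(1)$.*

*Proof.* We split the ascent flow at $u=0$.

*The interval $[-\tau,0]$.* Work in the fixed bases and expand in $\delta$. Write the off-diagonal blocks as $\delta b_l^\top$ and $\delta c_l$, and put $Q_l=x_1\cdots x_l$ and $P_l=x_{l+1}\cdots x_L$. To leading order, the forward and backward signals in the body are $\delta\varphi_l$ and $\delta\psi_l$, where
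$$\varphi_1=c_1,\quad\varphi_l=Z_l\varphi_{l-1}+Q_{l-1}c_l,\qquad\psi_{L-1}=b_L,\quad\psi_{l-1}=Z_l^\top\psi_l+P_lb_l.$$
The leading-order equations are
$$\frac{dc_l}{du}=Q_{l-1}\psi_l,\qquad\frac{db_l}{du}=P_l\varphi_{l-1},\qquad\frac{dZ_l}{du}=\delta^2\psi_l\varphi_{l-1}^\top.$$

Apart from $Q_0=P_L=1$, all $Q_l$ and $P_l$ are $O(e^{cu})$. Thus $\chi=(b,c)$ solves $d\chi/du=(K+O(e^{cu}))\chi$. Here $K$ sends $(c_1,b_L)$ to $(Z_{L-1:2}^\top b_L,\,Z_{L-1:2}c_1)$ and vanishes on the other variables.

In case (b), property (W) gives $K=O(1)$, $K^2=O(\eta^9)$ and $K\chi(-\tau)=O(\eta^9)$. Hence, for $0\le v\le\tau$,
$$e^{vK}=O(1+v),\qquad e^{vK}\chi(-\tau)=\chi(-\tau)+O(\eta^3).$$
Since $(1+|u|)e^{cu}$ is integrable on $u\le0$, Duhamel's formula and Gronwall's inequality give $\chi(u)=\chi(-\tau)+O(\eta^3+e^{cu})$. Integrating, $Z_l$ changes by $\delta^2(\tau\bar\psi_l\bar\varphi_{l-1}^\top+O(1))$.

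*Change of bases.* At $u=0$, rotate each hidden basis so that its first vector is parallel to the forward signal. The tilt is $\theta_l=\delta\varphi_l/Q_l$ to first order. The lower-left blocks become zero, and the upper-right blocks become $\delta b_l+Z_l^\top\theta_l-x_l\theta_{l-1}$ to first order. From now on, $b_l$ denotes these full blocks. To leading order, the change in $Z_l$ is a sum of outer products of vectors of weighted size $O(\delta|\xi|)$.

*The interval $u\ge0$.* Keep the first basis vector parallel to the forward signal, using the generator $\begin{pmatrix}0&-\omega_l^\top\\\omega_l&0\end{pmatrix}$ at node $l$. In the time $dh=f\,du$, the exact equations are
$$\pi_{l-1}=\frac{b_l+Z_l^\top\pi_l}{x_l},\qquad\omega_l=\frac{\pi_l}{x_l^2}+\frac{Z_l\omega_{l-1}}{x_l},$$
$$x_l'=\frac1{x_l}+b_l^\top\omega_{l-1},\qquad b_l'=Z_l^\top\omega_l-x_l\omega_{l-1},\qquad Z_l'=-\omega_lb_l^\top.$$
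The backward signal is $P_l(1,\pi_l)$, and terms containing $\omega_0$, $\omega_L$ or $\pi_L$ are omitted.

While $Z$ stays near its initial value and $x_l^2\asymp1+h$, these equations imply
$$b_l'=-b_l/x_{l-1}^2+O\big((1+h)^{-3/2}|b|\big),\qquad\omega_l=O\big((1+h)^{-3/2}|b|\big).$$
So $|b|\le C|b(0)|$ and $b\to0$. The bases converge, $Z$ moves by $O(|b(0)|^2)$, and $(x_l^2)'=2+O(|b(0)|^2)$. For small $\delta$ the two provisos therefore persist, and the gate deflates. Dominated convergence gives the expansions. By (W), the estimates for $b$, $\omega$ and $Z$ also hold in weighted sizes. This proves the bounds on $\Delta$ and $E$.

At a balanced node, the enlarged network has $D_l=0$. Its lower-right block reads $b_{l+1}b_{l+1}^\top+Z_{l+1}^\top Z_{l+1}=Z_lZ_l^\top$. Since $b\to0$, the node is balanced after deflation.

*The echo.* Let $\tau=0$, write $z_0=z(0)$ and $y_0=y(0)$, and consider thin components to first order in $\delta$. By (W), dropping the terms that arrive from the interior at nodes $1$ and $L-1$ causes a total error $O(\eta\delta|\xi|)$. Since $dh=z\,dz=y\,dy$, the remaining equations give $b_2=-\delta qy_0/z$ and $b_L=\delta py_0/y$. The total tilts at the two nodes are
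$$\frac{\delta q}{z_0}-\delta q\,y_0\int_{z_0}^\infty\frac{dz}{z^2y}=\frac{\delta q}{y_0+z_0}=8\delta q,\qquad\delta p\,y_0\int_{z_0}^\infty\frac{dz}{y^3}=8\delta p.$$
After a tilt $\theta$, the new unit vector projects to $-\theta$ to first order. Hence $E_0=2I+O(\eta)$. ∎

**Step 2: Pulses.** Call $H\in\mathbb R^{m\times m}$ *allowed* if $H^\top C_{n:2}w=0$. Define a direction $X_H$ in state space by
$$\dot C_l=C_{n:l+1}^\top H\,C_{l-1:1}^\top,$$
with $w$, $\kappa$, $A-C_1^\top C_1$ and $B-C_nC_n^\top$ held constant.

Let $H=\psi\varphi^\top$ be allowed, with $|\psi|,|\varphi|\le1$. Choose the thin input $\xi_0$ whose forward signal enters the core as $(0,\varphi)$ and whose backward signal enters it as $\psi$. It satisfies the hypotheses of Lemma 3(b).

The unweighted norm of $\xi_0$ is large, so storing all such inputs in the outer layers would violate admissibility. We generate them from echoes instead. Put $\xi_i=E_0^{-i}\xi_0$, which has weighted size $O((2/3)^i)$, and choose $k$ so that $\xi_k$ has unweighted norm at most $1$. A *pulse* consists of gates with inputs $\delta\xi_k,\dots,\delta\xi_1$ and delay $0$, followed by a gate with input $\delta\xi_0$ and delay $\eta^{-3}$.

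The *stored part* of an input is the input minus the echo of the preceding gate in the pulse. For the first gate it is the whole input. Every later stored part is a thick vector of size $O(\delta(2/3)^i)$, plus $o(\delta)$. The *cost* of the pulse, defined as the sum of the squared unweighted norms of its stored parts, is therefore $O(\delta^2)$.

By Lemma 3, a pulse changes layer $l$ by $\delta^2(\eta^{-3}\bar\psi_l\bar\varphi_{l-1}^\top+O(1))$ in weighted size. On the core and on the two adjacent Gram matrices $\operatorname{diag}(\kappa,A)$ and $B$, the main term is $\delta^2\eta^{-3}X_H$ and the error is $O(\delta^2)$ unweighted.

A rotation of size $O(\delta^2)$ at the input node of the core makes the left Gram matrix block diagonal again. The two outer groups of layers are still exactly balanced. Changes of basis therefore turn their layers into the square roots of these Gram matrices. In summary:

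$$\text{a pulse adds }\ \delta^2\eta^{-3}\big(X_H+O(\eta^3)\big)\ \text{ to the state, at cost }O(\delta^2).\tag{3}$$

**Step 3: The reference curve.** For $j<N$, let $R_j(\vartheta)$, $\vartheta\in[0,1]$, be a smooth curve in $SO(N)$ from $I$ to a rotation sending $e_j$ to $e_{j+1}$. Let $R_N=I$ and $F_0=N^{-1/2}I$, and define
$$F_j=R_j\Big(F_{j-1}F_{j-1}^\top+\big(1-\tfrac1N\big)e_je_j^\top\Big)^{1/2}.$$
Split $\mathbb R^m=\mathbb R^N\oplus\mathbb R^n$. On the first summand, take $w=\frac12e_1$ and
$$(C_1,\dots,C_n)=(\tfrac12I,\,F_1,\dots,F_N,\,F_N^\top,\dots,F_1^\top).$$
On the second, take every $C_l$ to be $\operatorname{diag}(1/n,2/n,\dots,1)$. Set $\kappa=1$ and $A=B=\eta I$.

Along this curve every $C_l$ is invertible. The matrices $C_1$, $C_nC_n^\top$ and $C_{l+1}^\top C_{l+1}-C_lC_l^\top$ are constant.

At $\vartheta=0$, each $F_j$ is diagonal with entries $1$ or $N^{-1/2}$, so all layers have norm at most $1$. At $\vartheta=1$, we have $F_j^\top F_j=\frac1NI+j(1-\frac1N)e_je_j^\top$. After changes of hidden bases, all $C_l$ are then positive diagonal, and the gain of $C_{n:2}$ along $e_1$ is
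$$\prod_{j=1}^N\Big(\tfrac1N+j\big(1-\tfrac1N\big)\Big)\ge\frac{N!}4.\tag{4}$$

Let $V_1,\dots,V_{m^2}$ be the fields $X_H$ with $H=\Pi e_ie_j^\top$, where $\Pi$ projects onto $(C_{n:2}w)^\perp$. They are smooth near the curve and do not depend on $\eta$.

**Lemma 4.** *The velocity of the reference curve equals $\sum\alpha_iV_i+\sum\alpha_{ij}[V_i,V_j]$, with coefficients bounded in terms of $L$.*

*Proof.* The fields and the curve all preserve $w$, $\kappa$, $A-C_1^\top C_1$ and $B-C_nC_n^\top$. It suffices to treat the variables $C_l$.

At a point of the curve, let $\zeta$ be orthogonal to all the fields and brackets. By invertibility we can write
$$\zeta_l=g_lC_l-C_lg_{l-1}\quad(l\ge2),\qquad g_n=0,\qquad\zeta_1=g_1C_1-U.$$
Telescoping gives $\langle\zeta,X_H\rangle=-\langle C_{n:2}U,H\rangle$. This vanishes for every allowed $H$, so $U=wv^\top$ for some $v$.

With $g_l$ and $v$ fixed, the same formulas extend $\zeta$ to a field orthogonal to the $V_i$ everywhere. Differentiating this orthogonality shows that $\langle D\zeta\,X,Y\rangle=\langle D\zeta\,Y,X\rangle$ for all allowed directions $X,Y$ at our point.

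Take $X$ and $Y$ from $\psi\varphi^\top$ and $\psi\tilde\varphi^\top$, where $\psi$ is the $i$-th basis vector of the second summand. The identity becomes
$$\sum_{l=1}^{n-1}(i/n)^{2(n-1-l)}\,(C_{l:1}\varphi)^\top(g_l-g_l^\top)(C_{l:1}\tilde\varphi)=0,\qquad i=1,\dots,n.$$
This is a Vandermonde system, so each term vanishes and every $g_l$ is symmetric. Then $\zeta$ is the gradient of
$$\tfrac12\sum_l\langle g_l,\,C_lC_l^\top-C_{l+1}^\top C_{l+1}\rangle-w^\top C_1v.$$
This function is constant along the curve, so the velocity is orthogonal to $\zeta$. The velocity therefore lies in the required span.

Conversely, all such gradients are orthogonal to the span, and they depend injectively on $(g_l,v)$. The span has constant dimension, so the coefficients can be chosen continuously. ∎

**Step 4: Steering.** By (3), pulses perform Euler steps for any of the fields $\pm V_i$. For small $\delta$, following such a field for time $\lambda$ has error $O(\lambda\eta^3)$ and cost $O(\lambda\eta^3)$.

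Divide $[0,1]$ into intervals of length $\lambda^2$, with $\lambda\asymp\eta^{3/2}$. On each interval, follow every $V_i$ for the signed time $\alpha_i\lambda^2$. Then traverse, for each pair $(i,j)$, a suitably oriented commutator loop with side $\lambda|\alpha_{ij}|^{1/2}$. By Taylor's formula, the distance $\mathrm{err}_k$ from the reference point after $k$ intervals obeys
$$\mathrm{err}_{k+1}\le(1+C\lambda^2)\,\mathrm{err}_k+C\lambda^3+C\lambda\eta^3.$$
The state thus stays within $O(\lambda)=o(\eta)$ of the curve, including during the loops. In particular, the body is regular after every pulse.

We obtain a finite list of $J$ gates that takes the initial state of the curve to within $O(\eta^{3/2})$ of its final state. The total cost is $O(\eta^3/\lambda)=O(\eta^{3/2})$.

**Step 5: Assembling the initialization.** The inner layers are the direct sum of the initial body, the $J$ scalar paths of the gates, and a *connector*. The connector has one unit at each hidden node beyond the output node of the core. Consecutive connector units are joined by weight $1$, and the first has zero incoming weights. All inner layers have norm at most $1$.

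There are $r=J+1$ inputs and outputs. For $j\le J$, column $j$ of $W_1$ is the sum of:

- the end weight of gate $j$, on the unit of gate $j$;
- the weight $-\frac14$ on the unit of gate $j-1$, if both gates belong to one pulse;
- the stored part of input $j$, placed in the subspace that survives the first $j-1$ deflations.

The first $J$ rows of $W_L$ are defined in the same way. The last column of $W_1$ is $\frac12$ times the thick unit vector of the final body. The last row of $W_L$ puts weight $\frac12$ on the connector. Hence
$$\|W_1\|,\ \|W_L\|\le\tfrac3{64}+\tfrac14+O(\eta^{3/4})+\tfrac12<1,$$
and the initialization is admissible.

After $j-1$ deflations, the second and third contributions sum to the prescribed input of gate $j$. The later paths and the connector carry no signal in this gate and stay fixed. By induction, the network deflates $J$ times as planned, and ends as a network with one input and one output.

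**Step 6: The last component.** As $\eta\to0$, this final network converges, in suitable bases, to a network with nonnegative weights. The limit contains a path through the thick units, the direction $e_1$ of the core, and the connector. Exactly one weight on this path is zero, namely the link into the connector. By (4), the product of the others is some $R\ge N!/32$.

Train the limit network on the scalar target $s$. While its output is at most $s/2$, all weights are nondecreasing, and the path weights satisfy $\dot w_l\ge\frac s2\prod_{j\ne l}w_j$. This system is cooperative, so they dominate the solution of the corresponding equalities.

That solution has $w_l^2=w_l(0)^2+z^2$, where $z$ is the link weight. At least two nonzero initial weights are at most $1$, so
$$\dot z\ge\tfrac s2R(1+z^2).$$
It blows up by time $\pi/(sR)$. The output must therefore cross $s/2$ before then. As $32\pi<101$, the loss at $t_*=101/(sN!)$ is strictly below $s^2/8$. By continuity, the same holds for the final network when $\eta$ is small.

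Finally, apply Lemma 5 repeatedly, choosing first $s_J$ large, then $s_{J-1}$, and so on up to $s_1$. We can take $s_i\ge2s_{i+1}$ and keep the strict inequality at every step. For $M=\operatorname{diag}(s_1,\dots,s_J,s)$, this gives $|W(t_*)-M|<s/2$. Padding with zeros makes all matrices $d\times d$ without changing the flow. This proves Theorem 2. ∎

## A.3 Auxiliary Results

**Lemma 5.** *Suppose that $\Theta$ deflates to $Z$, and fix $M'$ and $t>0$. As $S\to\infty$, the loss at time $t$ of $\Theta$ trained on $\operatorname{diag}(S,M')$ converges to that of $Z$ trained on $M'$.*

*Proof.* Fix $t_*>t$. Let $K$ exceed by $1$ all layer norms of the flow from $Z$ on $[0,t_*]$. Put $x=\|W_1\|$. Let $n_l$ be the top left singular vector of $W_l$, and let $Y_l$ be $W_l$ with its top singular component removed.

In the time $u=St$, the flow converges to the ascent flow on compact intervals. So for large $R$ there is a time $t_0=O_R(1/S)$ at which, in suitable bases,
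$$x=R+o(1),\qquad n_l=e_1+o(1),\qquad Y_l=\operatorname{diag}(0,Z_l)+o(1).$$
Here $o(1)$ refers to $S\to\infty$ followed by $R\to\infty$. Other constants do not depend on $R$ or $S$. We argue while $\|Y_l\|\le K$ and $x\ge\sqrt R$. The estimates below show that these conditions persist.

**Block Estimates.** Since the $D_l$ are bounded, all top singular values equal $x+O(1/x)$. By the spectral gap, the top right singular vector of $W_{l+1}$ is $\pm n_l+O(x^{-2})$. If $P$ removes the first input coordinate, then
$$\tfrac d{dt}|W_1P|^2=2\langle GP,WP\rangle\le\tfrac12|M'|^2,$$
and likewise for $W_L$. Taking the $\pm n_l$ as first hidden basis vectors therefore gives the block form in (2), with $x_l\asymp x$ and all other blocks bounded.

A product of $j\ge1$ consecutive layers then has first entry of order $x^j$ and all other blocks $O(x^{j-1})$. In particular, $f\asymp x^L$. Monotonicity of the loss gives $x^L=O(S)$.

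Let $\Sigma=W_{22}-W_{21}W_{12}/f$ be the Schur complement of $W$. Describe any block matrix $X$ by $1/X_{11}$, $X_{12}/X_{11}$, $X_{21}/X_{11}$ and its Schur complement. Multiplying LDU factorizations shows that matrix multiplication is smooth in these coordinates near the set where the first three vanish. On that set, Schur complements multiply. Consequently,
$$\Sigma=Z_{L:1}+O(1/x),$$
where $Z_l$ now denotes the current lower-right block. The same estimate holds for first derivatives in $\Theta$. It follows that $|G_{22}|\le C+C|G|/x$.

Put
$$G^\sharp=G-[-W_{21}/f,\ I]^\top G_{22}\,[-W_{12}^\top/f,\ I].$$
This matrix is supported on the first row and column. With $G_{22}$ and $G^\sharp$ frozen,
$$\dot\Theta=\nabla\langle G_{22},\Sigma\rangle+\nabla\langle G^\sharp,W\rangle.$$
The two outer layers show that the last gradient has norm at least $cx^{L-1}|G^\sharp|$. Its lower-right blocks are $O(x^{L-2}|G^\sharp|)$. Hence
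$$|\dot\Theta|\ge cx^{L-1}|G^\sharp|-C|G_{22}|,\tag{5}$$
$$(\dot W_l)_{22}=Z_{L:l+1}^\top G_{22}Z_{l-1:1}^\top+O\big((|G_{22}|+|\dot\Theta|)/x\big).\tag{6}$$
By (5), there is a constant $C_0$ such that $|\dot\Theta|\ge cx^{L-1}|G|$ whenever $|G|\ge C_0$.

**Fitting the Strong Component.** The first entry, off-diagonal blocks and lower-right block of $G$ are $O(S)$, $O(S/x)$ and $O(S/x^2)$. Those of $\dot W_l$ obey the same bounds multiplied by $x^{L-1}$. Differentiating the top singular triple gives
$$|\dot n_l|+|\dot Y_l|=O(Sx^{L-3}).$$

While $f\le S/2$, we have $\dot f\asymp Sx^{2L-2}$. This period lasts $O(1/S)$, and $n_l$ and $Y_l$ move by at most $C\int x^{-L-1}df=O(1/R)$.

Afterwards $|G|\le2S/3$, so $x^L\asymp S$. The norm $|G|$ decays exponentially at rate at least $cx^{2L-2}$ until it reaches $C_0$. This takes time $O(x^{2-2L}\log S)$, during which $n_l$ and $Y_l$ move by $O(x^{-1}\log S)$.

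Thus at a time $t_1=o(1)$ we have $|G|\le C_0$, and the lower-right blocks are within $o(1)$ of the deflated network.

**The Remaining Flow.** Freeze the bases at $t_1$. The loss bound gives $\int_{t_1}^{t_*}|\dot\Theta|\,dt\le C_0\sqrt{t_*}$, so the block form persists with $x\to\infty$. Also, $G_{22}=M'-Z_{L:1}+O(1/x)$.

By (6) and Gronwall's inequality, the lower-right blocks converge uniformly to the flow for $M'$. By (5), $\int_{t_1}^{t_*}|G^\sharp|\,dt\to0$. The losses therefore converge in $L^1$ on compact subsets of $(0,t_*)$. They are monotone and their limit is continuous, so they converge at $t$. ∎
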